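# Solvent Equilibria in Iterated Electric Boolean Games and Parity Games with Two Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an iterated electric boolean game, each player pursues an LTL objective and pays for her actions from a private endowment. We study the existence and synthesis of pure Nash equilibria. With unrestricted strategies the question degenerates, because one player can deter all the others by threatening to overdraw. We therefore consider *solvent* equilibria, whose strategies never overdraw, whatever the opponents do. Their existence is 2EXPSPACE-complete for two players and decidable when at most one player has non-zero costs. It is undecidable for three players of whom two have non-zero costs. For two players, solvent equilibria can be synthesised, and the endowments that admit one form an effectively semilinear set. The main ingredient is that parity games in which each of the two opponents has one energy counter, with unit updates, are PSPACE-complete. The same follows for fair simulation between Büchi one-counter nets with unit updates.

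## 1 Introduction

We consider agents who interact forever, each with her own goal and her own battery. We ask whether they have a stable joint behaviour, and whether one can be computed.

**Electric boolean games.** Harrenstein, Turrini and Wooldridge [11] added costs and endowments to boolean games. Oualhadj and Troquard [16] studied the iterated version with LTL objectives, which extends iterated boolean games [10]. They addressed the problem of checking a given profile, and left equilibrium non-emptiness and synthesis open.

In their model, an overdraft by any player gives everybody payoff 0. This has a strong effect on which equilibria exist.

**Example 1.** A sensor wants to get one message through, and a jammer wants to prevent this. Sending costs 2, jamming costs 3, and neither device can recharge. Suppose that the sensor is well supplied and the jammer's battery is empty. One expects the sensor to succeed. Yet the jammer may announce that he will jam forever once a message is sent. Sending then leads to an overdraft, so it is an equilibrium for the sensor to stay silent.

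Such threats almost always produce an equilibrium (Proposition 4), but no device could carry them out. For synthesis we want strategies that can be executed against every behaviour of the others. We call them *solvent*.

**Games with a battery on each side.** A solvent punishment must enforce an ω-regular condition on a limited budget, against an opponent whose budget is limited too. Energy parity games [6, 7] limit only one side. Kupferman and Shamash Halevy [15] limit both, and prove decidability when each side has one counter and undecidability otherwise, but the only goal in their games is survival. Survival is also the goal in the infinite-state energy games of [1, 18].

The closest results concern simulation between one-counter nets. It is decidable [2, 13] and PSPACE-complete [12, 20], because the boundary between the winning regions lies in a *belt* of rational slope. The proofs in [12, 14] use the fact that one player wins all infinite plays. We prove a belt theorem for arbitrary parity conditions. We know of no earlier published decidability result for these games, even with a Büchi condition.

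**Equilibria and resources.** We describe equilibrium outcomes through punishments, and exclude unwanted equilibria by matching pennies, as is done for iterated boolean games [10]. Undecidability of equilibrium problems is known for games on graphs with several common resources [8] and with energy objectives [5]. Our undecidability proof borrows their idea of enforcing zero tests by deviations. The difficult part here is decidability for two players, where both counters are unbounded and the punishment regions compare them with each other.

**Contributions.** We solve parity games with two opposing batteries (Theorem 9). We then determine for which numbers of players, and of players with non-zero costs, the existence of a solvent equilibrium is decidable, with the exact complexity for two players (Theorem 7). Section 4 derives consequences for resource redistribution. All strategies are pure and may use unbounded memory.

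## 2 Iterated Electric Boolean Games

**Definition 2.** An *electric boolean game* (EBG) is a tuple $\mathcal B=(N,A,\Phi,c,e)$. The finite set $A$ of atoms is partitioned into sets $A_i$, one for each player $i\in N$. Player $i$ has an LTL objective $\phi_i\in\Phi$ over $A$ and an endowment $e(i)\in\mathbb N$. Costs are given by $c:A\times\{\bot,\top\}\to\mathbb Z$. Numbers are written in binary.

An *action* of player $i$ is a valuation $v$ of $A_i$, and its cost is $\sum_{a\in A_i}c(a,v(a))$. In every round the players choose actions simultaneously. A *play* is the resulting infinite sequence of valuations of $A$. A *strategy* maps finite histories to actions, and a profile $\sigma$ of strategies determines a play $\langle\sigma\rangle$, its *outcome*.

The *battery* of player $i$ after a history is $e(i)$ minus the total cost of her actions so far. She *overdraws* if it becomes negative. A play is *feasible* if nobody overdraws. Player $i$ has payoff 1 if the play is feasible and satisfies $\phi_i$, and payoff 0 otherwise.

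**Definition 3** ([16]). A profile is a *Nash equilibrium* if its outcome is feasible and no player can increase her payoff by changing only her own strategy.

If all actions of some player have positive cost, no play is feasible. This is easy to detect. We assume from now on that every player has an action of cost at most 0, and say that she *rests* when she plays it forever.

**Proposition 4.** *If some player has an action of positive cost, then $\mathcal B$ has a Nash equilibrium.*

*Proof.* Let $k$ be such a player. Let $\rho$ be a feasible play, chosen to satisfy $\phi_k$ if possible. Everybody follows $\rho$. Once the history leaves $\rho$, player $k$ repeats a costly action forever. Any other player who changes the play thus makes it infeasible. Player $k$ cannot improve, by the choice of $\rho$. ∎

If no action has positive cost, every play is feasible and $\mathcal B$ is an ordinary iterated boolean game, whose non-emptiness problem is solved in [10]. This settles non-emptiness for Definition 3.

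## 3 Solvent Nash Equilibria

**Definition 5.** A strategy of player $i$ is *solvent* if $i$ overdraws on no play consistent with it. A *solvent equilibrium* is a Nash equilibrium made of solvent strategies. The *Solvent Non-Emptiness* problem (SNE) asks whether a given EBG has one.

Payoffs and deviations are those of Definition 3.

**Example 6.** In Example 1, take $\phi_1=\mathsf F(\mathit{send}\wedge\neg\mathit{jam})$ and $\phi_2=\neg\phi_1$, and let inaction be free. A solvent equilibrium exists exactly when $e(1)<2$ or $\lfloor e(1)/2\rfloor>\lfloor e(2)/3\rfloor$. In the first case the sensor cannot send, and in the second she outlasts the jammer. Otherwise the loser of any solvent profile can deviate. The sensor waits for a round without jamming, or the jammer jams exactly when the sensor sends.

**Theorem 7.**

1. *For two players, SNE is 2EXPSPACE-complete. If a solvent equilibrium exists, programs for the strategies of one can be computed.*
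2. *For any number of players, SNE is decidable if at most one player has non-zero costs.*
3. *For three players of whom two have non-zero costs, SNE is undecidable, and in fact $\Sigma^1_1$-hard.*

Dummy players can be added in item 3, so the three items cover all cases.

Section 3.1 computes the configurations from which a player can be punished. Section 3.2 decides whether some play stays among them and meets a Büchi condition. Section 3.3 combines the two.

### 3.1 Solving two-battery games in PSPACE

**Definition 8.** A *two-battery game* $G$ is a finite directed graph without dead ends. Each vertex belongs to Eve or Adam and has a priority in $\mathbb N$. Each edge has an effect in $\{(0,0),(\pm1,0),(0,\pm1)\}$.

A *configuration* is a pair $(v,p)$ with $p=(x,y)\in\mathbb N^2$. The owner of $v$ picks an edge, and its effect is added to $p$. Eve loses at once if $x$ becomes negative, and Adam loses at once if $y$ does. Eve wins an infinite play if it *satisfies parity*, meaning that the largest priority seen infinitely often is even.

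Let $W(v)$ be the set of $p$ such that Eve wins from $(v,p)$. Fix any bound $n\ge2$ on the number of vertices, and put

$$\Theta=\{a/b: 0\le a\le b,\ 1\le b\le n\},\qquad h(x,y)=x+y,\qquad \ell_\theta(x,y)=(1-\theta)x-\theta y .$$

We call the elements of $\Theta$ *slopes*. A map $s$ from vertices to $\Theta$ is a *slope map of width $C$* if Eve wins from every $(v,p)$ with $\ell_{s(v)}(p)>C$, and Adam wins from every $(v,p)$ with $\ell_{s(v)}(p)<-C$.

**Theorem 9.** *Let $G$ be a two-battery game with at most $n$ vertices.*

1. *$G$ has a slope map $s$ of width $n$.*
2. *There is a multiple $P\le2^{\mathrm{poly}(n)}$ of $n!$ such that, for all $v$ and all $p$ with $h(p)\ge P$,*
$$p\in W(v)\iff p+P\cdot(s(v),1-s(v))\in W(v).$$
3. *The map $s$, the number $P$, and the winner from a configuration given in binary are computable in polynomial space. Programs for winning strategies can be computed.*

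We apply $h$ and $\ell_\theta$ to finite paths through their total effects. The following facts are used throughout.

- **(F1)** An edge changes $h$ and $\ell_\theta$ by at most 1. A move on which Eve overdraws ends with $\ell_\theta\le0$. A move on which Adam overdraws ends with $\ell_\theta\ge0$.
- **(F2)** We have $\ell_\eta=\ell_\theta+(\theta-\eta)h$, and distinct slopes differ by at least $1/n^2$. On $\mathbb N^2$, $\ell_\theta$ is non-increasing in $\theta$, and $-y\le\ell_\theta\le x$.
- **(F3)** Let $\eta<\theta$ be consecutive slopes, and let $\gamma$ be a simple cycle with $\ell_\theta(\gamma)>0$. Then $\ell_\theta(\gamma)\ge1/n$ and $\ell_\eta(\gamma)\ge0$.

For (F3), write $\ell_t(\gamma)=a-t\,h(\gamma)$ with $a\in\mathbb Z$ and $|h(\gamma)|\le n$. A zero strictly between $\eta$ and $\theta$ would belong to $\Theta$.

We prove item 1 by induction, and for this we allow *terminal* vertices. A terminal carries a slope $\theta$ and stops the play. Eve then wins if $\ell_\theta>0$, Adam wins if $\ell_\theta<0$, and the parity of the terminal's priority breaks ties. A slope map must give each terminal its own slope. The setting is symmetric under exchanging the players and the coordinates, replacing $\theta$ by $1-\theta$, and adding 1 to all priorities.

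We use the following result on finite parity games with vector weights [7, Lemma 1]. From a given vertex, one of two things holds. Either Eve has a finite-memory strategy and an initial credit with which she satisfies parity and keeps all sums non-negative. Or Adam has a memoryless strategy against which no play satisfies parity with all sums bounded below. These strategies and the credit are computable.

Polynomial space suffices to tell which case holds. Enumerate Adam's memoryless strategies, and for each one look for a reachable closed walk with non-negative weights and even top priority, by integer programming.

Now let $s$ be any map from vertices to $\Theta$. Let $v$ be a non-terminal with $\theta=s(v)>0$, and let $\eta$ be the slope preceding $\theta$. Call a vertex $u$ *live* if it is non-terminal and $s(u)=\theta$, and let $m$ be the number of live vertices. A *local play* starts at $v$, ignores the batteries, and stops at the first vertex that is not live, its *exit*. An exit $u$ is *good* if $s(u)<\theta$.

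**Lemma 10.** *One of the following holds, and one that holds can be found in polynomial space.*

- **(I)** *Eve has a strategy and a constant $\kappa\ge0$ such that every consistent local play has $\ell_\eta\ge-\kappa$ on all prefixes. Moreover, the play ends in a good exit, or is infinite and satisfies parity, or has $\ell_\theta$ unbounded above.*
- **(II)** *Adam has a strategy such that every consistent local play has $\ell_\theta\le m$ on all prefixes and does not end in a good exit. Moreover, if the play is infinite with $\ell_\theta$ and $h$ bounded below, it violates parity.*

*Proof.* Weight each edge by $(\ell_\theta,\ell_\eta)$. Turn the exits into sinks of weight zero, with even priority exactly for the good exits. Before each move from a live vertex, let Eve optionally *pay*: she adds $(-1,0)$ and sees an even priority larger than all others. Apply the result above, after clearing denominators.

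If Eve wins with some credit, then (I) holds. Indeed, infinitely many payments force $\ell_\theta$ to be unbounded above, and finitely many do not affect parity.

Otherwise fix Adam's memoryless strategy. No good exit is reachable against it. No reachable simple cycle has $\ell_\theta>0$, since by (F3) Eve could repeat that cycle and pay once every $n$ turns. Removing simple cycles from a prefix leaves at most $m$ edges, so $\ell_\theta\le m$. Finally, if $\ell_\theta$ and $h$ are bounded below on an infinite local play, so is $\ell_\eta$ by (F2). That play, taken without payments, must therefore violate parity. ∎

As in the classical recursion for parity games [24], the next proof removes a vertex of top priority. It finds the slope of that vertex by descending through $\Theta$.

**Lemma 11.** *Every game with terminals has a slope map of some finite width. The map is computable in polynomial space.*

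*Proof.* We use induction on the number of non-terminals. The claim is trivial if there are none. Otherwise let $z$ have the largest priority among the non-terminals. By symmetry, assume that this priority is odd.

Let $G_\theta$ be $G$ with $z$ turned into a terminal of slope $\theta$. By induction it has a slope map $s_\theta$. Let $C\in\mathbb N$ be a common width of these maps. For all $D\in\mathbb N$ we have:

> **(S)** If $\ell_{s_\theta(v)}(p)>C+D$, then from $(v,p)$ in $G$, Eve can force a win or a visit to $z$ with $\ell_\theta\ge D$. If $\ell_{s_\theta(v)}(p)<-C-D$, then Adam can force a win or a visit to $z$ with $\ell_\theta\le-D$.

To see this, note that $p+(-D,D)$ lies in $\mathbb N^2$, and that this shift lowers every $\ell_t$ by $D$. Eve plays her winning strategy in $G_\theta$ from the shifted point. In the real play she has $D$ more units and Adam has $D$ fewer, which gives the claim. The argument for Adam is symmetric.

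Call $\theta$ *secure* if, for some $D$, Eve wins $G$ from all $(z,p)$ with $\ell_\theta(p)\ge D$. The slope 1 is vacuously secure. Let $\theta$ be secure. By (S), there is $C'\ge0$ such that

$$\text{Eve wins } G \text{ from } (v,p) \text{ whenever } \ell_{s_\theta(v)}(p)>C'. \tag{1}$$

If $\theta>0$, apply Lemma 10 in $G$ to $s_\theta$ and $z$.

*If (I) holds, then $\eta$ is secure.* From $(z,p)$ with $\ell_\eta(p)>C'+\kappa$, Eve follows (I). Then $\ell_\eta>C'$ throughout, so she does not overdraw. At a good exit $v$ we have $\ell_{s_\theta(v)}\ge\ell_\eta>C'$, and she wins by (1). She also wins by (1) as soon as $\ell_\theta>C'$ at a live vertex. In the remaining cases Adam overdraws or the play satisfies parity.

*If (II) holds or $\theta=0$, then $s_\theta$ is a slope map of $G$.* By (1) and (S), it suffices to find $D$ such that Adam wins from all $(z,p)$ with $\ell_\theta(p)\le-D$. For $\theta=0$ this is vacuous with $D=1$. Otherwise take $D=n+n^2(C+n+1)$.

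Adam plays in stages, each starting at $z$ with $\ell_\theta\le-D$. He follows (II) until, after at least one move, the current configuration $(v,p)$ satisfies $\ell_{s_\theta(v)}(p)<-C-D$. He then switches to (S), which wins or starts a new stage.

Before the switch we have $\ell_\theta\le-D+n<0$. So he does not overdraw, and $h\ge D-n$. At an exit $v$ with $s_\theta(v)>\theta$, (F2) gives

$$\ell_{s_\theta(v)}\le-D+n-\frac{D-n}{n^2}=-C-D-1,$$

so he switches there at the latest. Any other exit that he can reach is a terminal of slope $\theta$, where he wins. If the local play is infinite and he never switches, then $\ell_\theta$ and $h$ are bounded below, and he wins by (II). Finally, a play with infinitely many stages visits $z$ infinitely often, and he wins by the choice of $z$.

The algorithm starts with $\theta=1$ and computes $s_\theta$ recursively. While $\theta>0$ and Lemma 10 returns (I), it replaces $\theta$ by $\eta$ and repeats. It then outputs $s_\theta$. The recursion has depth at most $n$, and each level uses polynomial space. ∎

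The width obtained so far can be large. As in [14], we bound it afterwards.

**Lemma 12.** *In a game without terminals, a slope map $s$ of any finite width $C$ also has width $n$.*

*Proof.* Apply Lemma 10 to $s$ and any $v$ with $\theta=s(v)>0$. If (I) held, then as above Eve would win from all $(v,p)$ with $\ell_\eta(p)>C+\kappa$. Some such $p$ has $\ell_\theta(p)<-C$, a contradiction. Hence (II) holds at every vertex of positive slope.

Suppose $\ell_{s(v)}(p)<-n$, which implies $s(v)>0$. Adam follows (II), and at each exit he restarts with the strategy (II) of that exit. Slopes increase at exits, so the successive sets of live vertices are disjoint.

Consider $\ell_{s(u)}(p')$ at the current configuration $(u,p')$. It rises by at most $m$ during a local play, and does not rise when the slope changes. It therefore stays negative, and Adam does not overdraw. If it falls below $-C$, he switches to a winning strategy. Otherwise Eve overdraws, or the last local play is infinite with $\ell_\theta$ and $h$ bounded below. Adam wins in both cases. The claim for Eve is symmetric. ∎

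*Proof of Theorem 9.* Item 1 follows from Lemmas 11 and 12.

The *belts* consist of the configurations with $|\ell_{s(v)}(p)|\le n$. Stop a play when it leaves the belts, and award it to the player who wins from there. This changes no winner.

Put $H=(2n+2)n^2$. Represent a belt configuration with $h\ge H$ by the control state $(v,\ell_{s(v)}(p))$ and the counter value $h-H$. Store those with $h<H$ entirely in the control. There are polynomially many control states.

For $h>H$, the result of taking an edge depends only on the control state:

- An edge to a vertex of the same slope updates $\ell_{s(v)}$ and the counter.
- An edge to a vertex of another slope leaves the belts. By (F2), the order of the two slopes determines the winner.
- An overdraft requires $s(v)=0$, where $x=\ell_0$ is stored, or $s(v)=1$, where $y=-\ell_1$ is stored.

We obtain a one-counter parity game of polynomial size. Representations that correspond to no integer point are unreachable from the others, and we give them an arbitrary winner at counter value 0. The winner of a one-counter parity game with unit updates, from counter value 0 or 1, is computable in polynomial space [19].

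Let $X_k$ be the set of control states winning for Eve at counter value $k$. A play from value $k+1$ cannot go below $k$ without visiting $k$. Stopping it there shows that $X_{k+1}=T(X_k)$ for a map $T$ independent of $k$. Evaluating $T$ means solving a one-counter parity game from value 1. So $X_k$ is computable in polynomial space for $k$ in binary, by iteration.

The sequence $(X_k)$ has preperiod and period at most $2^{\mathrm{poly}(n)}$, both computable in polynomial space. Take for $P$ the least multiple of $n!$ and of the period that exceeds $H$ plus the preperiod. Adding $P\cdot(\theta,1-\theta)$ preserves $\ell_\theta$ and adds $P$ to $h$, which gives item 2.

Inside the belts, winning strategies are computable by [23]. Outside, the proofs of Lemmas 11 and 12 assemble them from computable strategies and constants. ∎

A *one-counter net* is a finite automaton with a non-negative counter and no zero tests. In the *fair simulation* game on two nets with Büchi acceptance, Duplicator answers each step of Spoiler by a step with the same label. A player without a legal step loses. Duplicator wins an infinite play if her run is accepting or Spoiler's is not.

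**Corollary 13.** *Solving two-battery games, and deciding fair simulation between Büchi one-counter nets, are PSPACE-complete with unit updates and EXPSPACE-complete with binary updates.*

*Proof.* Fair simulation is a two-battery game with three priorities. Binary updates expand into exponentially many unit updates. The lower bounds hold already for ordinary simulation [20, 14]. ∎

### 3.2 Checking the existence of a guarded run in PSPACE

A *guarded system* is a finite graph with state set $Q$, effects as in Definition 8, and a set $F\subseteq Q$ of accepting states. Each state $q$ has a *guard* $W_q=W(v_q)$, where $v_q$ is a vertex of a given two-battery game.

A *run* is an infinite path all of whose configurations $(q,p)$ satisfy $p\in W_q$. In particular, both batteries stay non-negative. A run is *accepting* if it visits $F$ infinitely often. A configuration is *viable* if an accepting run starts there.

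Theorem 9 does not decide viability directly, since a larger $y$ makes more moves affordable but makes the guards harder to meet.

**Proposition 14.** *Viability is decidable in polynomial space. The viable configurations form an effectively semilinear set, and from each of them an ultimately periodic accepting path can be computed.*

Let $n$ bound both $|Q|$ and the number of vertices of the game. Take $s$ and $P$ from Theorem 9, and write $s(q)=s(v_q)$. Guards are preserved by increasing $x$. Call $q$ *low* if $s(q)=1$. If $q$ is low and $(x,y)\in W_q$, then $y\le n$, and by periodicity $(x',y)\in W_q$ for all $x'\ge P$.

A *loop* is a non-empty closed walk $\beta$ that visits $F$, has effect in $\mathbb N^2$, and satisfies $\ell_{s(q)}(\beta)\ge0$ for all its states $q$. A loop through a low state leaves $y$ unchanged. A *lasso* is a path $\alpha\beta$ where $\beta$ is a loop. We use lassos in two ways.

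- A *certificate* for a configuration is a lasso from it along which all guards hold, with $\ell_{s(q)}>n$ at every state $q$ that is not low. Repeating $\beta$ preserves these conditions, so $\alpha\beta^\omega$ is an accepting run.
- A pair $(q,y)$ is *promising* if some lasso from $q$, started with second battery $y$, keeps that battery non-negative and visits each low state $q'$ only with values $y'$ such that $(P,y')\in W_{q'}$.

**Lemma 15.** *There is $M\le2^{\mathrm{poly}(n)}$, depending only on $n$, such that the following hold.*

1. *Every accepting run has a prefix that is a lasso. Hence if $(q,(x,y))$ is viable, then $(q,y)$ is promising.*
2. *If some lasso from $q$ stays in $S\subseteq Q$, then one of length at most $M$ does.*
3. *For $y\ge M$, whether $(q,y)$ is promising depends only on $q$ and $y\bmod n!$. If it is, a lasso of length at most $My$ witnesses this.*

*Proof.* For item 1, let $q$ have the largest slope $\theta$ among the states visited infinitely often. Choose infinitely many visits to $q$, separated by visits to $F$, and late enough that only such states still occur. At these visits, $(x,\,y,\,n!(\ell_\theta+n))\in\mathbb N^3$. By Dickson's lemma, no component decreases between some two of them. The path between those two is a loop, by (F2).

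For the length bounds we use a standard fact. Suppose a one-counter automaton of polynomial size accepts a word whose letter counts satisfy a given linear system of polynomial size. Then it accepts such a word of length $2^{\mathrm{poly}(n)}$. Indeed, its Parikh image has an existential Presburger definition of polynomial size [21], and solvable integer programs have exponentially bounded solutions [17].

Once the largest slope on $\beta$ is fixed and the edges of $\beta$ are marked, the inequalities defining a loop are linear in the edge counts. So the fact bounds the shortest lassos in item 2, and the shortest witnesses for promising pairs $(q,n+1)$.

Define a Boolean matrix $R$ by setting $R(q,q')=1$ if some path from $q$ to $q'$ avoids low states, has $y$-effect $-1$, and has non-negative $y$-effect on all proper prefixes. The fact also bounds the shortest such paths. Let $M\ge n^2+n+1$ exceed all these bounds.

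For $y\ge M$, the pair $(q,y)$ is promising if and only if one of the following holds:

- some lasso from $q$ avoids low states;
- $R^{y-n-1}(q,q')=1$ for some promising $(q',n+1)$.

The first condition suffices by item 2, and the second by concatenation. Conversely, a witness that meets a low state must first descend to the value $n+1$. If this happens inside $\beta$, then $\beta$ contains a low state and leaves $y$ unchanged, so we may replace $\alpha$ by $\alpha\beta$.

Boolean matrices of dimension at most $n$ satisfy $R^{k+n!}=R^k$ for $k\ge n^2$, which gives the periodicity. The witnesses just described have length at most $(y-n-1)M+M\le My$. ∎

Put

$$L=n\cdot n!+n,\qquad \Lambda=M(M+L),$$
$$K_0=P+\Lambda+n(M+L+\Lambda+n+1),\qquad K=K_0+|\Theta|L .$$

A configuration $(q,p)$ is *deep* if $|\ell_\theta(p)|\ge K$ for all $\theta\in\Theta$, and *shallow* otherwise. For a deep configuration there are unique consecutive slopes $\eta<\theta$ with $\ell_\eta(p)\ge K$ and $\ell_\theta(p)\le-K$. Its *class* is $(q,\eta,y\bmod n!)$.

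**Lemma 16.** *If a class contains a viable configuration, then every member $(q,p')$ has a certificate of length at most $2^{\mathrm{poly}(n)}\,h(p')$.*

*Proof.* Let $\pi$ be an accepting run from a member of the class. We build the certificate in phases, while advancing along $\pi$.

At the start of phase $j\ge0$, the run is at some $(q,p)$ with $p=(x,y)$, and the certificate is at $(q,p')$ with $p'=(x',y')$. With $k=K-jL$, we maintain for some consecutive slopes $\eta<\theta$ that

$$\ell_\theta(p)\le-k,\qquad \ell_\eta(p')\ge k,\qquad y'\ge k,\qquad y\equiv y'\pmod{n!}.$$

This holds initially. Each phase either finishes or moves to the next pair of slopes, so we always have $k-L\ge K_0$.

Follow $\pi$ from $(q,p)$, removing simple cycles as they close, until a cycle $\gamma$ with $\ell_\theta(\gamma)>0$ closes. On this part of $\pi$ we have $\ell_\theta\le-k+n<-n$, and so $y\ge k-n\ge M$. Let $S$ be its set of states. By (F2) and the guards, all states of $S$ have slope at most $\eta$. Hence a path within $S$ meets the requirements of a certificate as long as $\ell_\eta>n$ and its second battery is non-negative.

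*Case 1: no such $\gamma$ ever closes.* Then $\pi$ stays in $S$. By Lemma 15, some lasso from $q$ within $S$ has length at most $M$. Appending it completes the certificate, since $k>M+n$.

Otherwise, let $\gamma$ close at $(q_1,p_1)$, with $p_1=(x_1,y_1)$. Extend the certificate by a shortest path in $S$ from $q$ to $q_1$ that has the same $y$-effect modulo $n!$ as this part of $\pi$. It has fewer than $n\cdot n!$ edges. Then repeat $\gamma$ in blocks of $n!$ turns, as specified below. Blocks preserve the congruence, and $\ell_\eta\ge k-L$ holds throughout by (F3).

*Case 2: $\gamma$ does not decrease $y$.* Then $\theta<1$, and the second battery stays at least $k-L$. Add blocks until $\ell_\theta\ge k$. Let $\theta^+$ be the slope after $\theta$. We have $\ell_{\theta^+}(p_1)\le\ell_\theta(p_1)\le-k+n$, so the invariant holds for the pair $\theta<\theta^+$ and $k-L$. Start the next phase.

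*Case 3: $\gamma$ decreases $y$.* Add blocks while the second battery is at least $M+L$. It stays non-negative and ends at some $y''$ with $M\le y''<M+L$. The first battery is then at least $\ell_\eta\ge K_0$.

The pair $(q_1,y_1)$ is promising, $y_1\ge M$, and $y_1\equiv y''\pmod{n!}$. By Lemma 15, $(q_1,y'')$ is promising, with a witness of length at most $\Lambda$. Append this witness. Along it, $x\ge K_0-\Lambda\ge P$, so the guards of low states hold. Also $y\le M+L+\Lambda$, so every slope $t<1$ satisfies $\ell_t\ge x/n-y>n$. This completes the certificate.

By (F3), a phase starting at $p'$ has length at most $\mathrm{poly}(n)\,(h(p')+K)$. It therefore multiplies $h+K$ by at most $\mathrm{poly}(n)$. There are at most $|\Theta|$ phases, and $h\ge K$ initially, which gives the bound. ∎

*Proof of Proposition 14.* By Lemma 16, viability is constant on each class. Each class has a member of size $2^{\mathrm{poly}(n)}$: scale a vector of polynomial size with $\ell_\eta>0>\ell_\theta$, and adjust $y$ modulo $n!$. We can guess a certificate for this member edge by edge, checking the guards by Theorem 9. So viability of a class is in NPSPACE, which equals PSPACE.

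We handle the shallow configurations by a one-counter Büchi automaton. Take $H'\ge P+(2K+2)n^2$, and at least the value of $h$ at the initial configuration. Shallow configurations with $h\le H'$ are stored in the control.

A shallow configuration with $h>H'$ has $|\ell_\theta|<K$ for a unique $\theta$, by (F2). Its successors are deep, or shallow with the same $\theta$. Represent it by the counter value $h-H'$ and the control state

$$(q,\ \theta,\ \ell_\theta(p),\ x\bmod P,\ y\bmod P).$$

This control state determines whether $p\in W_q$. If $s(q)\ne\theta$, the order of the two slopes decides, and if $s(q)=\theta$, item 2 of Theorem 9 applies. For each edge, the control state also determines whether an overdraft occurs, the next control state, and the class of the successor if it is deep.

Delete the configurations that violate their guard and the moves that overdraw. Redirect moves into viable classes to an accepting sink, and delete moves into other classes. The automaton then has an accepting run exactly from the viable shallow configurations.

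It has exponentially many states, and its transitions are computable in polynomial space. Non-emptiness of one-counter Büchi automata with unit updates is in nondeterministic logarithmic space [9], so viability is in PSPACE.

For each control state, the counter values that admit an accepting run form an effectively ultimately periodic set [4]. Classes are semilinear, so the viable set is effectively semilinear. An ultimately periodic accepting path is obtained from the automaton, followed by a certificate if it enters a class. ∎

### 3.3 Proof of Theorem 7

Let $\mathcal B$ have two players, and let $\{i,j\}=\{1,2\}$.

**Construction 1.** The *blocking game* $G_i$ is a two-battery game built from a deterministic parity automaton for $\neg\phi_j$. Eve has the battery of $i$, and Adam has that of $j$. A round of $\mathcal B$ is simulated in three steps.

- Eve chooses an action of $i$, and its cost is charged to $x$ in unit steps.
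- Adam chooses an action of $j$, and its cost is charged to $y$ in unit steps.
- The automaton reads the joint action.

Intermediate vertices record the chosen actions and have priority 0. The initial configuration consists of the initial state and $(e(i),e(j))$.

Adam moves second because a deviator can anticipate a pure strategy. By the standard translation of LTL to deterministic parity automata, $G_i$ has doubly exponential size. Its graph does not depend on $e$.

**Lemma 17.** *$\mathcal B$ has a solvent equilibrium if and only if one of the following holds.*

- *(a) Some feasible play satisfies $\phi_1\wedge\phi_2$.*
- *(b) Eve wins both $G_1$ and $G_2$ from their initial configurations.*
- *(c) For some $i$, some feasible play satisfies $\phi_i$ and, read as a path of $G_i$, visits only configurations winning for Eve.*

*Proof.* Let $\sigma$ be a solvent equilibrium. If both payoffs are 1, then (a) holds. Suppose that $j$ has payoff 0. As a strategy of Eve in $G_i$, $\sigma_i$ never overdraws. Every infinite play of $G_i$ consistent with it is feasible and can be produced by a deviation of $j$, so it violates $\phi_j$. Thus $\sigma_i$ is winning, and $\langle\sigma\rangle$ visits only configurations winning for Eve. This gives (b) or (c), according to the payoff of $i$.

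Conversely, a winning strategy of Eve in $G_i$ gives a solvent strategy of $i$: follow it, and rest if $j$ overdraws. Against this strategy $j$ always has payoff 0. In case (b), the two strategies so obtained form an equilibrium.

In case (a), both players follow the given play, and rest if the history leaves it.

In case (c), player $j$ does the same. Player $i$ follows the play until $j$ deviates. If $j$ has overdrawn, she rests. Otherwise Adam has made a move from a configuration winning for Eve, so the new configuration is still winning for her, and she switches to a winning strategy. Player $i$ has payoff 1, and every deviation of $j$ that changes the play gives him 0. ∎

**Item 1, upper bound.** Condition (b) is decided by Theorem 9. For (c), take the product of $G_i$ with a Büchi automaton for $\phi_i$, and guard each state by the winning set of its vertex. Then (c) is viability of the initial configuration. For (a), use $\phi_1\wedge\phi_2$ and the guard $\mathbb N^2$, which is the winning set of a free self-loop with even priority.

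These instances have doubly exponential size, so Theorem 9 and Proposition 14 give 2EXPSPACE. They also make the strategies in Lemma 17 computable.

**Item 1, lower bound.** Deciding the winner of a turn-based one-counter game with unit updates and an LTL objective $\phi$ is 2EXPSPACE-hard [22]. Take such a game, with initial counter 0 and possibly with zero tests, in which $\phi$ is the objective of player 1.

Give player $i$ endowment 0 and atoms $\mathit{inc}_i,\mathit{dec}_i$, which cost $-1$ and $1$ when true. All other costs are 0. She *performs* $+1$ by making only the first of these two atoms true, $-1$ by making only the second true, and $0$ by making neither true.

Using further atoms, player 1 maintains a clock bit and displays the current control state. Each move takes two rounds.

1. The owner of the state names an outgoing transition and performs its update. The opponent performs 0.
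2. The owner performs 0, and the opponent performs the update. If the transition is a zero test, the opponent may instead *challenge* by performing $-1$.

The first breach of this protocol or challenge decides the play. A player who breaches loses, and a challenger wins. Breaches take precedence, and player 1 loses if both breach at once. If neither event ever occurs, $\phi$ decides, with every $\mathsf X$ doubled. Each rule concerns a bounded window of rounds, so an LTL formula $\psi$ of polynomial size expresses that player 1 wins.

While the protocol is followed, both batteries equal the counter between moves. So an illegal decrement is an overdraft, and a challenge is affordable exactly when the zero test is false. The winner of the one-counter game therefore has a solvent strategy that wins every feasible play consistent with it.

Add a free atom $m_i$ for each player, and put $\phi_1=\psi\vee(m_1\leftrightarrow m_2)$ and $\phi_2=\neg\phi_1$. If player 1 wins the one-counter game, her strategy forms an equilibrium with any solvent strategy of player 2. Otherwise the loser of any solvent profile can deviate. Player 1 matches $m_2$ in the first round, or player 2 mismatches $m_1$ and plays his winning strategy.

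**Item 2.** For each player $j$, build the blocking game in which Eve chooses the actions of all other players. At most one battery ever changes, so this is a two-battery game.

The proof of Lemma 17 shows that a feasible play is the outcome of a solvent equilibrium exactly when, for each $j$ whose objective it violates, it stays in Eve's winning region against $j$. Here the others identify the deviator from the history, and everyone rests if a second player deviates.

By Theorem 9, these regions are effectively ultimately periodic in the single battery. For each set of losing players, the existence of such a play is thus non-emptiness of a computable one-counter Büchi automaton.

**Item 3.** It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine, started with empty counters, has a computation that visits its initial state infinitely often [3]. Call such a computation *recurrent*.

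Give players 1 and 2 endowment 0 and the atoms $\mathit{inc}_i,\mathit{dec}_i$ above. All other atoms are free. Player 1 names transitions and controls $m_1$. For $i\in\{1,2\}$, the atom $\mathit{zero}_i$ belongs to player $3-i$. Player 3 controls $g$ and $m_3$.

Let $\chi$ be an LTL formula stating that:

- the named transitions form a path from the initial state that visits it infinitely often;
- in each round, player $i$ performs the named transition's update of counter $i$;
- $\mathit{zero}_i$ holds exactly when that transition is a zero test of counter $i$.

Put $\psi_i=\mathsf F(\mathit{zero}_i\wedge\mathit{dec}_i\wedge\neg\mathit{inc}_i)$, and

$$\phi_1=(g\wedge\neg(m_1\leftrightarrow m_3))\vee(\neg g\wedge\psi_1),\qquad \phi_2=\neg g\wedge\psi_2,$$
$$\phi_3=(g\wedge(m_1\leftrightarrow m_3))\vee(\neg g\wedge\chi).$$

Given a recurrent computation, let the players follow it with $g$ false, and set all atoms to false after any deviation. These strategies are solvent, and player 3 has payoff 1. A deviator $i\in\{1,2\}$ could fulfil $\psi_i$ only in the round of her first deviation. If $\mathit{zero}_i$ holds in that round, her battery is empty and she would overdraw. So this is an equilibrium.

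Conversely, take a solvent equilibrium. Player 3 has payoff 1, since she can set $g$ and match $m_1$. Then $g$ is initially false, or player 1 would mismatch. Hence $\chi$ holds, and players 1 and 2 have payoff 0.

Feasibility makes all decrements legal. If counter $i$ were tested for zero while positive, player $i$ could perform $-1$ in that round and then rest. The others are solvent, so she would obtain payoff 1. The outcome is therefore a recurrent computation. ∎

## 4 Resource Redistributions

A *redistribution* of $e$ is an endowment with the same total. In [11, 16], an authority redistributes in order to make a given profile an equilibrium, or to prevent it from being one. We can now treat the case where no profile is given, and also the case where the total is not fixed.

**Theorem 18.** *Consider two-player EBGs.*

1. *For given objectives and costs, the endowments that admit a solvent equilibrium form an effectively semilinear subset of $\mathbb N^2$.*
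2. *It is 2EXPSPACE-complete to decide whether some redistribution admits a solvent equilibrium, and also whether some redistribution admits none.*

*For three players, both problems of item 2 are undecidable.*

*Proof.* The endowment enters the conditions of Lemma 17 only through the initial configurations. Condition (b) defines an effectively semilinear set by Theorem 9, and so do (a) and (c) by Proposition 14.

For the upper bounds, enumerate the exponentially many redistributions and apply Theorem 7. The reductions in Section 3.3 use the zero endowment, which is its own only redistribution. This gives the lower bounds and undecidability. ∎

For two players, one can therefore compute the least budget that can be split so as to admit a solvent equilibrium, if there is one. One can also decide whether every sufficiently large budget can be split in this way.

## 5 Conclusion

Equilibrium non-emptiness in iterated electric boolean games degenerates when overdrafts may be used as threats. For solvent strategies, it is decidable exactly in the classes with at most two players or at most one player with non-zero costs. The two-player case rests on a belt theorem for parity games with two opposing batteries, which also decides fair simulation between Büchi one-counter nets.

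The strategies that we synthesise keep track of both batteries. We leave open whether the existence of a solvent equilibrium with finite memory is decidable for two players, and the same question for subgame-perfect equilibria.
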